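# The Price of Critic-Free Multi-Turn RL: A Horizon Exponent Doubly Exponential in Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-free reinforcement learning (RL) trains an agent from a policy class and outcome rewards alone. Hu et al. (2026) argue that this conflicts with convergence for several standard algorithms in multi-turn tasks. They propose SeeUPO as a remedy and analyze it with exact advantages. We ask what every critic-free algorithm must pay when it learns from samples.

We assume that the policy class contains an optimal policy, and that a known base policy covers the state-action distribution of every policy up to a constant $C$. We prove that for $T$ turns, with $T$ large, any learner needs $T^{\exp(\exp(\Omega(C)))}$ episodes to reach a fixed accuracy. The bound holds with two actions and fully adaptive interaction. With a Bellman-complete critic class, by comparison, the exponent of $T$ is an absolute constant.

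An accompanying upper bound shows that the double exponential is correct, up to a factor $\log C$ in the top exponent. If the base policy only covers the policies in the class, no polynomial bound holds, even at $C=12$.

## 1 Introduction

Many algorithms for training language-model agents, including RLOO, GRPO and GSPO, use no value function. They compare the final rewards of complete rollouts. Hu et al. (2026) examine these algorithms and describe a trade-off between **critic-free operation** and **convergence in multi-turn tasks**. Their algorithm, SeeUPO, updates the turns in reverse order and passes credit backward through products of importance ratios. Its analysis is asymptotic and assumes accurate advantages.

This leaves a question that no analysis of a particular update rule can answer: *is there a cost that every critic-free method must pay as the number of turns grows?* To isolate that cost, we grant the learner a policy class containing an optimal policy and a base policy that already explores the whole task. With one turn, $O(C\varepsilon^{-2}\log|\Pi|)$ episodes then suffice. With many turns and a realizable, Bellman-complete critic class, fitted Q-iteration needs a number of samples that is linear in $C$ and of fixed polynomial degree in the horizon (Chen and Jiang, 2019).

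Existing lower bounds do not settle the critic-free case.

- **Exploratory resets.** The closest results are those of Krishnamurthy, Li and Sekhari (2025) and Li (2026). The latter proves an exponential lower bound for realizable policy learning at constant coverage. Coverage there comes from reset distributions, which need not be generated by any policy.
- **Policy-generated transitions.** Foster et al. (2022) prove an offline lower bound of order at most $2^{C/32}$. For fixed $C$ it stays bounded as the horizon grows.
- **Trajectories.** Jia et al. (2024) prove exponential hardness of offline evaluation, with a coverage coefficient that grows polynomially in the horizon.

When the base policy itself provides constant coverage, the answer has a different form. The cost is polynomial in $T$, and **the degree of the polynomial is doubly exponential in $C$**.

**Contributions.**

- **A lower bound for all critic-free learners.** Our main result, Theorem 1, shows that $T^{\exp(\exp(cC))}$ episodes are necessary for an absolute constant $c>0$. The learner may choose every action adaptively.
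- **Failure under coverage of the class alone.** Theorem 2 rules out every polynomial bound when only the policies in the class are covered.
- **Near-optimality of the lower bound.** Theorem 3 calibrates the main result by showing that a doubly exponential degree also suffices.

**Organization.** Section 2 defines the model. Section 3 states the results, Section 4 explains the construction, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Multi-Turn Tasks and Critic-Free Learners

A *task* is a Markov decision process with $T$ turns, finite state sets of arbitrary size, and a finite set of at least two actions. The only reward is an outcome $R\in[0,1]$, whose law depends on the last state and action. We write $J(\pi)=\mathbb E_\pi R$ and $J^*=\max_\pi J(\pi)$. The state and state-action distributions of $\pi$ at turn $t$ are $d_t^\pi(s)$ and $d_t^\pi(s,a)$.

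A *critic-free learner* is given a Markov base policy $\mu$ and a finite class $\Pi$ of Markov policies. It runs episodes from the start, sees the states and the outcome, chooses actions by any rule, and finally returns any policy $\hat\pi$. Its computation is unrestricted. "Critic-free" means that it is given no class of value functions or models known to fit the task.

### 2.2 Realizability and Coverage

A task is **realizable** if some $\pi^*\in\Pi$ is optimal from every state. It has **coverage $C$** if

$$d_t^\pi(s,a)\le C\,d_t^\mu(s,a)\qquad\text{for all }t,s,a\text{ and all Markov policies }\pi.\tag{1}$$

This is the usual all-policy concentrability condition, applied to the base policy.

The **critic-free exponent** $\Gamma(C,\varepsilon)$ is the infimum of the numbers $d$ with the following property. Some learner uses $O_{C,\varepsilon}(T^d\log(2|\Pi|))$ episodes and, on every realizable task with coverage $C$, achieves $J(\hat\pi)\ge J^*-\varepsilon$ with probability at least $2/3$.

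### 2.3 Programs and Symbols

A *program* of length $n$ reads bits $y_1,\dots,y_n\in\{\pm1\}$ once, in order. It has finitely many states and a random initial state. The law of its $i$-th transition depends on $i$, the current state and $y_i$. Its final state is a sign, called the output.

Write its expected output as $\psi(y)=\sum_S\hat\psi(S)y^S$, where $y^S=\prod_{i\in S}y_i$. Its **symbol** is the polynomial

$$\psi(\lambda)=\sum_S\hat\psi(S)\lambda^{|S|}.$$

For $\lambda\in[-1,1]$, this is the expected output on independent bits of mean $\lambda$. Independent bits of mean zero are called *fair*.

A program is **balanced** if $\psi(0)=0$. It is **$w$-covered** if, on fair bits, every state at every step has probability either zero or at least $1/w$. A state of probability zero cannot be reached by any choice of bits.

A *mixture* is a probability distribution on finitely many programs. Its symbol $G$ is the average of their symbols. It is **$D$-flat** if

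$$(1-\lambda)(1+G(\lambda))=1+O(\lambda^{D+1})\qquad(\lambda\to0).\tag{2}$$

A *ladder* with $L$ rungs starts on a uniformly random rung. It moves up on $+1$ and down on $-1$, and stays in place if the move would leave the ladder. On fair bits its position remains uniform.

## 3 Analysis

Table 1 compares the main result with earlier bounds.

| Result | Access | Source of coverage | Side information | Dependence on the horizon |
|---|---|---|---|---|
| Chen and Jiang (2019) | Offline | Any distribution | Complete critic class | Upper bound of fixed degree |
| Foster et al. (2022) | Offline transitions | Mixture of occupancies, fixed $C$ | Realizable critic class | Bounded lower bound |
| Jia et al. (2024), evaluation | Offline trajectories | Base policy, $C=\mathrm{poly}(T)$ | Realizable critic class | Exponential lower bound |
| Li (2026) | Online with resets | Reset distributions, fixed $C$ | Realizable $\Pi$ | Exponential lower bound |
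| **Theorem 1** | Online | Base policy, fixed $C$ | Realizable $\Pi$ | Lower bound $T^{\exp(\exp(cC))}$ |

*Table 1: Sample complexity under coverage assumptions.*

### 3.1 Lower Bounds

**Theorem 1 (Price of critic-free learning).** *There are absolute constants $c,C_0>0$ such that every $C\ge C_0$ admits an integer $D\ge\exp(\exp(cC))$ with the following property. For all sufficiently large $T$, there are a class $\Pi$ of size $T^{2D+3}$ and a finite family of realizable tasks with two actions, uniform base policy and coverage $C$. Every learner that uses at most $T^D$ episodes satisfies, on some task in the family,*

$$\Pr\big[J(\hat\pi)\le J^*-1/20\big]\ge0.9 .$$

Here $\log|\Pi|=O_C(\log T)$, so the size of the class does not explain the cost. Each task has a single initial state. A group of rollouts from one prompt is therefore a set of ordinary episodes, and the theorem applies to RLOO, GRPO, GSPO and SeeUPO in any update order.

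**Theorem 2 (Coverage of the class is not enough).** *Suppose that (1) is required only for $\pi\in\Pi$. Then the conclusion of Theorem 1 holds with $C=12$ for every integer $D\ge1$.*

### 3.2 Summary: The Size of the Trade-off

The next bound shows that Theorem 1 has the right form. It is proved in Appendix E.

**Theorem 3 (Calibration).** *For $C\ge2$ and $\varepsilon\in(0,1)$, there is an integer $d\le\exp(\exp(O(C\log(C/\varepsilon))))$ with the following property. On every realizable task with coverage $C$, one batch of $O((CT)^d\varepsilon^{-2}\log(2|\Pi|))$ episodes from $\mu$ suffices to find an $\varepsilon$-optimal policy with probability at least $2/3$.*

For $C\ge C_0$ and $\varepsilon<1/20$, Theorems 1 and 3 give

$$cC\;\le\;\log\log\Gamma(C,\varepsilon)\;\le\;O\big(C\log(C/\varepsilon)\big).$$

With a complete critic class, $C$ multiplies the sample size. Without one, $C$ enters the exponent of the horizon through two exponentials, and adaptive interaction removes neither.

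## 4 Method

### 4.1 Hiding the Optimal Policy

Let $y_t=+1$ if the learner agrees with the optimal policy at turn $t$, and $y_t=-1$ otherwise. The environment secretly feeds some of these bits to a program drawn from a mixture. If the output is $+1$, it *audits* one further turn and penalizes disagreement there. Agreement is never penalized, so the hidden policy is optimal from every state.

On bits of mean $\lambda$, the probability of a penalty is $\frac14(1-\lambda)(1+G(\lambda))$. It vanishes at $\lambda=1$. If the mixture is $D$-flat, it is constant to order $D$ at $\lambda=0$, which is the bias produced by an uninformed learner. Appendix C turns this observation into a lower bound.

**Proposition 1 (Flatness implies hardness).** *Fix a $D$-flat mixture with $D\ge1$. For all sufficiently large $T$, there are a class $\Pi$ of size $T^{2D+3}$ and a finite family of realizable two-action tasks with uniform base policy and $J^*=3/4$. Every learner using at most $T^D$ episodes has, on some task, $J(\hat\pi)\le0.7$ with probability at least $0.9$. If the programs are balanced and $w$-covered with $w\ge4$, the tasks have coverage $4w$.*

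### 4.2 Constructing Flat Mixtures

**Proposition 2 (Doubly exponential flatness).** *There is an absolute constant $c_1>0$ such that, for all sufficiently large $w$, there is a $D$-flat mixture of balanced $w$-covered programs with $D\ge\exp(\exp(c_1w))$.*

Theorem 1 follows from the two propositions with $w=C/4$. The two exponentials have separate sources.

1. **Amplification** (Appendix A). A $w$-covered program can react to a change of size $e^{-\Omega(w)}$ in a nonzero bias. Its symbol becomes large at that distance from the real axis.
2. **Analytic cutoff** (Appendix B). By Cauchy's formula, such programs represent every sufficiently small analytic function on a region with exponentially thin necks. Across a neck of width $e^{-\Omega(w)}$, a function can be cut off while its first $\exp(e^{\Omega(w)})$ Taylor coefficients stay unchanged.

Several ingredients come from earlier work. Ladders go back to Hellman and Cover (1970). Recursive amplification is due to Valiant (1984), and Brody and Verbin (2010) use it in branching programs. The random embedding in Appendix C is from Gravin, Sun and Tang (2023). Hiding latent states behind random labels is standard in RL lower bounds, for example in Foster et al. (2022).

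## 5 Conclusions

Critic-free learning has an unavoidable cost in multi-turn tasks, even when the policy class is correct and the base policy explores well. At fixed accuracy, its horizon exponent is doubly exponential in the coverage coefficient, up to a logarithmic factor in the top exponent. This does not contradict convergence statements that assume exact advantages. It shows how expensive that information can be to obtain.

**Limitations and Future Work.** The hard tasks are artificial and stochastic. The horizon at which Theorem 1 begins to apply is enormous, so the theorem describes an asymptotic exponent and makes no prediction about current benchmarks. The gap between $C$ and $C\log(C/\varepsilon)$ remains open. The lower bound also does not cover learners that can rewind the environment to an intermediate state.

## Appendix A. Covered Programs with Large Complex Values

Throughout Appendices A and B, $b=1/20$.

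**Lemma 1 (Amplification under coverage).** *There are absolute constants $A\ge1$ and $\delta_0\in(0,1/2)$ with the following property. Let $\zeta=x+i\delta$ with $|x|\le2$ and $0<|\delta|\le\delta_0$. Some $(A/|\delta|)$-covered program of length at most $|\delta|^{-A}$ has $|\psi(\zeta)|\ge2$. If $|x|\ge b$, the program can be chosen $A\log(1/|\delta|)$-covered.*

*Proof.* **Step 1 (A cyclic counter).** Let $m=\lceil2\pi/|\delta|\rceil$ and $\alpha=2\pi/m\le|\delta|$. Start at $z\in\mathbb Z_m$ with probability $(1+\frac12\cos\alpha z)/m$. Add $n$ bits to $z$, and then output a sign with mean $\cos\alpha z$.

For any fixed bits, each counter state has probability in $[1/(2m),3/(2m)]$, and the expected output is $\frac14\cos(\alpha\sum_i y_i)$. The program is therefore $2m$-covered, with symbol

$$\tfrac18\big[(\cos\alpha+i\lambda\sin\alpha)^n+(\cos\alpha-i\lambda\sin\alpha)^n\big].$$

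At $\lambda=\zeta$, the two bases have moduli $u_\pm$ given by

$$u_\pm^2=(\cos\alpha\pm|\delta|\sin\alpha)^2+x^2\sin^2\alpha .$$

We have $1+\alpha^2/3\le u_+\le4$ and $u_+^2-u_-^2\ge\alpha^2$. Hence some $n=O(\alpha^{-2})$ gives $u_+^n\ge32$ and $u_-^n\le u_+^n/2$. This proves the first assertion.

**Step 2 (Reduction to $b\le x\le1$).** If $|x|\ge1$, output the product of $n=\lceil2/\delta^2\rceil$ bits. This program is $2$-covered, and $|\zeta|^n\ge2$. Negating every bit replaces $\psi(\lambda)$ by $\psi(-\lambda)$. It remains to treat $b\le x\le1$.

We fix absolute constants in the following order: a small $\theta_0$, a large integer $r$, and a small $\delta_0$. Put

$$k=\lceil\log_{5/4}(15/|\delta|)\rceil,\qquad L=12rk .$$

**Step 3 (A test for bias).** A *test* runs a fresh ladder with $L$ rungs for $L^2$ steps. It passes if the ladder ends on one of the top $r$ rungs. Let $\theta(\lambda)$ be its failure probability, so that $\theta(0)=1-r/L$.

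We claim that $\theta(x)\le\theta_0$. By monotone coupling it suffices to take $x=b$. Let $\Delta$ be the distance from the top, and put $q=(1+b)/(1-b)$ and $\rho=\sqrt{1-b^2}$. One step takes $\mathbb E q^{\Delta/2}$ to at most $\rho\,\mathbb E q^{\Delta/2}+1$. Markov's inequality gives

$$\theta(b)\le q^{-r/2}\Big(\rho^{L^2}q^{L/2}+\frac1{1-\rho}\Big)\le\theta_0$$

for a large constant $r$ and all sufficiently large $L$.

**Step 4 (The recursive program).** The level-$0$ program reads one bit $y$ and outputs a sign with mean $a+\beta(y-x)$. The real numbers $|a|\le1/4$ and $\beta=\pm1/4$ are chosen in Step 6.

The level-$(j+1)$ program uses the complete binary tree of depth three. Number its nodes $1,\dots,15$ in breadth-first order, and label the two edges below each internal node by $\pm1$. The program starts at node $1$. Seven consecutive time slots are reserved for the internal nodes. In slot $u$, the program waits unless it is at node $u$. If it is at node $u$, it does the following.

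1. It runs level $j$ and obtains a sign $o$.
2. It runs a test while remembering $o$.
3. If the test passes, it moves to the child labelled $o$.
4. If the test fails and $u<7$, it moves to node $u+1$. If the test fails and $u=7$, it outputs a fair sign.

A program that ends at a leaf outputs the majority of the three labels leading to that leaf. Moves that read no bit are merged into the preceding step.

The time index determines which slot is current at every level. A running subprogram therefore does not store its callers. Apart from start and output states, a state is either a waiting node at some level or a pair $(o,\text{rung})$. The levels up to $k$ have length $e^{O(k)}=|\delta|^{-O(1)}$.

**Step 5 (Coverage).** Run a level $j\le k$ on fair bits. Any specified nested slot is entered if the tests in the earlier slots of all its enclosing calls fail. There are at most $6k$ such tests, so the slot is entered with probability at least $1-6kr/L=1/2$.

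Every level produces each output with probability at least $1/4$. For level $0$, this holds because $|a-\beta x|\le1/2$. For the other levels, it holds because $\frac12(1-r/L)^7\ge1/4$.

Each state $(o,\text{rung})$ thus has probability at least $1/(8L)$. A waiting node of positive probability is a child of a node whose slot has ended. It was entered from that parent with probability at least $r/(8L)$, and has not been left. The program is therefore $8L$-covered, and $8L=O(\log(1/|\delta|))$.

**Step 6 (Starting near a repelling point).** The symbols satisfy $\psi_{j+1}=\Phi(\psi_j,\theta)$, where $\Phi$ is a fixed real polynomial with

$$\Phi(p,0)=(3p-p^3)/2 .$$

By the implicit function theorem, $\Phi(\cdot,\theta)$ has a fixed point $p^*(\theta)$ that is analytic near $\theta=0$, with $p^*(0)=0$. Let $\sigma(\theta)$ be its multiplier, so that $\sigma(0)=3/2$. Both functions are real for real $\theta$. In the coordinate $p=p^*(\theta)+iv$, the recursion reads

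$$v\mapsto v\,\big[\sigma(\theta)+v^2/2+O(|\theta||v|)\big]\qquad(|v|\le3).\tag{3}$$

On the disc $|\lambda-x|\le L^{-2}$, summing over bit strings gives

$$|\theta(\lambda)|\le\Big(\frac{|1+\lambda|+|1-\lambda|}2\Big)^{L^2}\le e .$$

By the Schwarz lemma, $|\theta(\lambda)-\theta(x)|\le4L^2|\lambda-x|$ there. In particular, $|\theta|\le2\theta_0$ on the disc of radius $\theta_0/(4L^2)$. This disc contains $\zeta$ when $\delta_0$ is small.

Take $a=p^*(\theta(x))$, and choose the sign of $\beta$ so that $|\beta-(p^*\circ\theta)'(x)|\ge1/4$. Define $v_j$ by $\psi_j(\zeta)=p^*(\theta(\zeta))+iv_j$. Cauchy's estimates give

$$v_0=\delta\big(\beta-(p^*\circ\theta)'(x)\big)+O(L^4\delta^2),\qquad \operatorname{Im}\sigma(\theta(\zeta))=O(L^2|\delta|).$$

Let $\phi_j\in[0,\pi/2]$ be the angle between $v_j$ and the real axis. Then $|v_0|\ge|\delta|/5$ and $\phi_0=O(L^4|\delta|)$.

**Step 7 (Escape).** Suppose that $|v_j|\le3$ and $\phi_j\le\pi/4$. Then $\operatorname{Re}v_j^2\ge0$, so the bracket in (3) has real part at least $5/4$. Consequently

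$$|v_{j+1}|\ge\tfrac54|v_j|,\qquad \phi_{j+1}\le(1+|v_j|^2)\phi_j+O(\theta_0|v_j|)+O(L^2|\delta|).$$

Over any initial run of such indices, geometric growth gives $\sum|v_j|\le15$ and $\sum|v_j|^2\le45$. For up to $k$ steps, the angles are therefore at most $O(\theta_0)+O(kL^4|\delta|)$. The first implied constant does not depend on $\theta_0$. Choosing $\theta_0$ and then $\delta_0$ small keeps this bound below $\pi/4$.

By induction, the growth continues until $|v_j|\ge3$. By the choice of $k$, this happens at some $j\le k$. That level has $|\psi_j(\zeta)|\ge3-|p^*(\theta(\zeta))|\ge2$. ∎

**Discussion.** Ordinary recursive majority enters a deeply nested call with exponentially small probability, which would destroy coverage. The tests prevent this. On fair bits they usually fail and send the program to the next slot. On biased bits they usually pass and leave the amplification intact.

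## Appendix B. Detailed Proof of Proposition 2

Let $f(\lambda)=\lambda/(1-\lambda)$. Condition (2) says that $G=f+O(\lambda^{D+1})$. Put

$$\ell=\lfloor w/(8A)\rfloor,\qquad w'=4A\ell,\qquad\kappa=\ell/(40A).$$

All estimates below hold for sufficiently large $\ell$. We work on the region

$$\Omega=\Big\{x+i\delta:\ |x|\le2,\quad|\delta|\le\tfrac1{4\ell}\,e^{-\kappa\max(|x|-b,\,0)}\Big\}.$$

**Step 1 (A seminorm on Taylor polynomials).** An *atom* is a finite product of symbols of $w'$-covered programs. The empty product and all powers of $\lambda$ are atoms. Let $D$ be the integer specified in Step 4. For $g$ analytic near zero, define

$$\|g\|=\inf\Big\{\sum_i|\alpha_i|:\ g=\sum_i\alpha_i\psi_i+O(\lambda^{D+1}),\ \ \alpha_i\in\mathbb C,\ \ \psi_i\text{ atoms}\Big\},$$

where the sums are finite. This is a submultiplicative seminorm on the finite-dimensional space $\mathbb C[\lambda]/(\lambda^{D+1})$, and hence is continuous. If $g$ has real Taylor coefficients, the $\alpha_i$ may be taken real.

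**Step 2 (Small analytic functions have small seminorm).** For each $\zeta\in\partial\Omega$, there is an atom $\psi$ with $|\psi(\zeta)|\ge2$ that comes from a program of length $n\le e^{\ell/10}$. On the vertical sides, take $\psi=\lambda$. Elsewhere, apply Lemma 1. The resulting program is $w'$-covered because $|\delta|=1/(4\ell)$ when $|x|\le b$, and $1/|\delta|\le4\ell e^{2\kappa}$ everywhere.

We have

$$\frac1{\zeta-\lambda}=\frac{\psi(\zeta)-\psi(\lambda)}{\zeta-\lambda}\;\sum_{j\ge0}\frac{\psi(\lambda)^j}{\psi(\zeta)^{j+1}} .$$

The series converges near zero because $|\psi(0)|\le1$. Its seminorm is at most $\sum_j2^{-j-1}=1$.

The coefficients of $\psi$ have absolute sum at most $2^n$, and $|\zeta|\le3$. The coefficients of the divided difference therefore have absolute sum at most $6^n$. Thus $\|(\zeta-\lambda)^{-1}\|\le6^n$.

The boundary of $\Omega$ has bounded length. For every $g$ analytic near $\Omega$, Cauchy's formula now gives

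$$\|g\|\le\exp(2e^{\ell/10})\,\max_{\partial\Omega}|g|.\tag{4}$$

This bound does not depend on $D$.

**Step 3 (A first approximation).** Define

$$q=\frac{1+\lambda}{1-\lambda},\qquad\tau=\frac{q^\ell-1}{q^\ell+1}.$$

Near zero, $q=\exp(\frac2\ell\operatorname{artanh}\tau)$. Hence

$$f=\frac{q-1}2=\sum_{j\ge1}a_j\tau^j,\qquad0\le a_j\le1,$$

where the upper bound follows by comparing coefficients with the case $\ell=1$.

Let $m=2^{\ell-3}$ and $P(\tau)=\sum_{j=1}^ma_j\tau^j$. Evaluate the series at $\tau_0=1-1/(4m)$. Since $\tau_0^m\ge3/4$,

$$\sum_{j=1}^ma_j\le\frac43\cdot\frac{(8m)^{1/\ell}-1}2=\frac23.\tag{5}$$

We next bound $\tau$ on $\Omega$.

- If $|x|\le1/2$, then $\ell|\arg q|\le\frac83\ell|\delta|\le\pi/3$, so $|\tau|<1$.
- If $|x|\ge1/2$, then $|q|\ge2$ or $|q|\le1/2$, so $|\tau|\le1+2^{2-\ell}$.

The rational function $P(\tau)$ is therefore analytic near $\Omega$ and bounded by $2$ on it.

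If $|x|\le2b$, then also $4/5\le|q|\le5/4$, and

$$1-|\tau|^2=\frac{4\operatorname{Re}q^\ell}{|1+q^\ell|^2}\ge\tfrac12(4/5)^\ell .$$

The series for $f$ converges on this part of $\Omega$, and its tail satisfies

$$|f-P(\tau)|\le\frac{|\tau|^m}{1-|\tau|}\le4(5/4)^\ell\exp\!\big(-(8/5)^\ell/32\big)\le\exp(-e^{\ell/3}).\tag{6}$$

**Step 4 (Cutting off the remainder).** Put

$$\Theta(\lambda)=e^{-\kappa b}\sinh(\kappa\lambda),\qquad\Psi=\tanh^2\Theta,\qquad\xi=\exp(-e^{\kappa b}/4).$$

On $\Omega$ we have $|\operatorname{Im}\Theta|\le\kappa/(4\ell)\le\pi/4$. So $\Psi$ is analytic there, with $|\Psi|\le1$. If in addition $|x|\ge2b$, then $|\operatorname{Re}\Theta|\ge e^{\kappa b}/4$, and $|1-\Psi|=|\cosh\Theta|^{-2}\le\xi$.

Define

$$D=\Big\lfloor\frac1{20\xi}\Big\rfloor,\qquad p=\lceil e^{\ell/4}\rceil,\qquad\chi=\Big(1-\big(\Psi/\Psi(1)\big)^D\Big)^p .$$

Then $D\ge\exp(\exp(c_1w))$ for an absolute constant $c_1>0$. Also $\chi=1+O(\lambda^{2D})$ and $\chi(1)=0$.

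Throughout $\Omega$ we have $|\Psi/\Psi(1)|^D\le2$, so $|\chi|\le3^p$. When $|x|\ge2b$ we have $|\Psi/\Psi(1)-1|\le3\xi$, so $|\chi|\le(e^{3\xi D}-1)^p\le2^{-p}$.

Let $g=(f-P(\tau))\chi/\lambda$. Its singularities at $0$ and $1$ are removable. On $\partial\Omega$, both $|\lambda|$ and $|1-\lambda|$ are at least $e^{-\ell}$. By (6),

$$\max_{\partial\Omega}|g|\le e^\ell\max\big\{3^p\exp(-e^{\ell/3}),\ 5e^\ell2^{-p}\big\}\le\exp(-e^{\ell/5}).$$

Inequality (4) gives $\|g\|\le1/4$, and by construction

$$f=P(\tau)+\lambda g+O(\lambda^{D+1}).$$

**Step 5 (Realization by programs).** Run a ladder with $2\ell$ rungs for $n$ steps, and output $+1$ exactly when it ends in the upper half. This program is balanced and $2\ell$-covered. Call its symbol $\tau_n$.

At $\lambda=0$ the ladder is irreducible and aperiodic. For complex $\lambda$ near zero, its transition matrix thus has the simple eigenvalue $1$, and its other eigenvalues lie uniformly inside the unit disc. The left eigenvector for $1$ is proportional to $(q^i)_i$. It follows that $\tau_n\to\tau$ uniformly near zero.

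For large $n$, the function $g_n=g+(P(\tau)-P(\tau_n))/\lambda$ therefore has $\|g_n\|<1/3$, and

$$f=P(\tau_n)+\lambda g_n+O(\lambda^{D+1}).$$

By (5), this expresses $f$ to order $D$ as a real combination of atoms with total absolute weight at most one. Each of these atoms has a balanced first factor, either $\tau_n$ or $\lambda$.

To realize such an atom, run its factors on consecutive bits and keep the product of the completed outputs. On fair bits, once the first factor has finished, this product is uniform and independent of the current factor's state. The combined program is balanced and $2w'$-covered, and $2w'\le w$.

A negative coefficient is realized by negating the output. Unused weight is split equally between the programs with outputs $y_1$ and $-y_1$. This is the required mixture. ∎

## Appendix C. Detailed Proof of Proposition 1

Flatness cancels the *sum* of the Fourier coefficients of each low degree. We must make the coefficients themselves small, using only nonnegative penalties. Write $\|h\|_1=\sum_S|\hat h(S)|$. We use one published result.

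**Lemma 2 (Gravin, Sun and Tang, 2023, Lemma 2.4).** *For every $m$ and $\gamma>0$, there are an integer $N$ and a random tuple $i_1<\dots<i_m$ in $\{1,\dots,N\}$ with the following property. Whenever $S,S'\subseteq\{1,\dots,m\}$ have equal size, the laws of $\{i_j:j\in S\}$ and $\{i_j:j\in S'\}$ are within total variation distance $\gamma$.*

**Step 1 (One audit).** Pad the programs to a common length $m-1$. Let $G(y)$ be the expected output of the mixture, and put

$$\Lambda_0(y)=(1-y_m)\big(1+G(y_1,\dots,y_{m-1})\big).$$

By (2), $\hat\Lambda_0(\emptyset)=1$ and $\sum_{|S|=k}\hat\Lambda_0(S)=0$ for $1\le k\le D$. Since $\Lambda_0\ge0$, every coefficient has absolute value at most one.

Apply Lemma 2 with $\gamma=2^{-m-3}$, and define $\Lambda(y)=\mathbb E\,\Lambda_0(y_{i_1},\dots,y_{i_m})$ on $N$ bits. Let $\nu_S$ be the law of $\{i_j:j\in S\}$. For $1\le k\le\min(D,m)$, the vector of degree-$k$ coefficients of $\Lambda$ is

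$$\sum_{|S|=k}\hat\Lambda_0(S)\,\nu_S=\sum_{|S|=k}\hat\Lambda_0(S)\,(\nu_S-\nu_{\{1,\dots,k\}}).$$

Consequently $\Lambda=1+e+h$. Here $e$ has mean zero and $\|e\|_1\le2^m\cdot2\gamma=1/4$, while $h$ contains only monomials of degree greater than $D$.

**Step 2 (Cancelling the error).** Take $B=\lceil(D+1)\log_2T\rceil$ consecutive blocks of $N$ bits. Let $\Lambda_k,e_k,h_k$ be the copies of $\Lambda,e,h$ on block $k$, for $1\le k\le B$. Define

$$p_0=0,\qquad p_k=-2(1+p_{k-1})e_k .$$

By induction, $p_k$ depends only on the first $k$ blocks and $\|p_k\|_1\le1$. Moreover,

$$(1+p_{k-1})\Lambda_k=1+p_{k-1}-p_k/2+(1+p_{k-1})h_k .$$

Summing with weights $2^{-k}$ gives the telescoping identity

$$\sum_{k=1}^B2^{-k}(1+p_{k-1})\Lambda_k=1-2^{-B}-2^{-B-1}p_B+H,\tag{7}$$

where $H=\sum_k2^{-k}(1+p_{k-1})h_k$. Every monomial of $H$ has degree greater than $D$, because $p_{k-1}$ and $h_k$ use disjoint bits. Let $\mathcal L$ be one eighth of the left side of (7).

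**Step 3 (The hidden machine).** A machine first draws a *plan*. With probability $2^{-B}$, the plan is to do nothing. Otherwise it selects block $k$, with probability $2^{-k}$, together with three independent objects:

- a signed monomial $\pm y^S$ in the earlier blocks whose mean is $p_{k-1}$, which is possible because $\|p_{k-1}\|_1\le1$;
- positions $i_1<\dots<i_m$ in block $k$, drawn as in Lemma 2;
- a program from the mixture.

The machine computes the signed monomial in a one-bit register and runs the program on positions $i_1,\dots,i_{m-1}$. It becomes *lost* if both results are $+1$ and the bit at $i_m$ is $-1$. In every other case it becomes *safe*. Its probability of being lost is $\mathcal L$.

Now place $NB$ consecutive windows of length $W=\lfloor(T-2)/(NB)\rfloor$ within turns $2,\dots,T-1$. The plan also selects one uniform turn in each window, independently, and the machine reads only those turns. Let $\bar{\mathcal L}(y)$ be its probability of being lost, as a function of the bits at all turns.

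This operation replaces a monomial of degree $r$ by an average of $W^r$ distinct monomials. Different monomials give orthogonal averages. By (7), $\mathcal L-1/8$ is the sum of $H/8$, which is bounded by $2$, and a function bounded by $2^{-B}$. Hence, on fair bits,

$$\mathbb E(\bar{\mathcal L}-1/8)^2\le\big(2^{-B}+2W^{-(D+1)/2}\big)^2=O\big((\log T/T)^{D+1}\big).\tag{8}$$

The implied constant depends only on the mixture and on $D$.

**Step 4 (The tasks).** Let $M=T^{2D+3}$, $n=T^D+T$ and $K=T^2n^2$. The actions are $\pm1$. Turn $1$ has a single state. Its transition ignores the action, draws the plan and initializes the machine.

At turn $t\ge2$, the latent state $z_t\in Z_t$ consists of the plan and the machine's state. The learner observes

$$s_t=\big(\Xi_t(z_t,u_t),\,c_t\big).$$

Here $u_t\in\{1,\dots,K\}$ and $c_t\in\{\pm1\}^M$ are fresh uniform variables. The map $\Xi_t$ is a bijection from $Z_t\times\{1,\dots,K\}$ to a fixed set of labels, so $s_t$ is a Markov state.

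Let $\Pi=\{\pi_1,\dots,\pi_M\}$, where $\pi_j$ plays $c_t(j)$ at each turn $t\ge2$. A task is specified by an index $j$ and the bijections. Its machine receives the bits $y_t^{(j)}=a_tc_t(j)$. The outcome is Bernoulli, with mean $1/4$ if the machine is lost and $3/4$ otherwise.

The policy $\pi_j$ never causes a loss. It is therefore optimal from every state, and $J^*=3/4$.

Suppose that the programs are balanced and $w$-covered with $w\ge4$. Under $\mu$ the bits are fair. Given the plan, the register and the program state are independent, so each reachable pair has probability at least $1/(2w)$. After the audit, each reachable status has probability at least $1/8\ge1/(2w)$.

No policy changes the law of the plan, of $u_t$ or of $c_t$. Every state occupancy ratio is thus at most $2w$, and every state-action ratio is at most $4w$.

**Step 5 (Labels carry no information).** Choose $j$ and the bijections uniformly at random. Let the learner run $T^D$ episodes, and then run its output policy for $T$ more.

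At a cost of at most $Tn^2/K=1/T$ in total variation, we may sample the $n$ values of each $u_t$ without replacement. Each new label is then uniform among the unused labels, whatever the latent states are. The labels are therefore independent noise.

In this modified experiment, given everything observed so far, an episode's outcome is Bernoulli with mean $3/4-\bar{\mathcal L}(y^{(j)})/2$. Let $\mathbb P_j$ be the law of the whole transcript for index $j$. Let $\mathbb P_0$ be its law when all outcomes are instead independent Bernoulli variables of mean $11/16$.

**Step 6 (Adaptivity does not help).** Fix an episode under $\mathbb P_0$, and let $\mathbf a$ be its action sequence. The columns $c(j)=(c_t(j))_t$ are independent. Their mutual informations with $\mathbf a$ therefore satisfy

$$\sum_{j=1}^MI(c(j);\mathbf a)\le I(c;\mathbf a)\le T\log2 .$$

If $c(j)$ were independent of $\mathbf a$, then $y^{(j)}$ would be fair. By Pinsker's and Jensen's inequalities, the total variation distance of $y^{(j)}$ from fair bits is at most $\sqrt{T/M}=T^{-D-1}$ on average over $j$. Together with (8), this gives

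$$\frac1M\sum_j\mathbb E_0\big(\bar{\mathcal L}(y^{(j)})-1/8\big)^2=O\big((\log T/T)^{D+1}\big).$$

For $v\in[0,1]$, we have

$$\mathrm{KL}\big(\mathrm{Ber}(11/16)\,\|\,\mathrm{Ber}(3/4-v/2)\big)\le\tfrac43(v-1/8)^2.$$

The chain rule now yields

$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=O\big(n(\log T/T)^{D+1}\big)=o(1),$$

uniformly over learners.

Under $\mathbb P_0$, the average of the last $T$ outcomes tends to $11/16$ in probability. By Pinsker's inequality and Step 5, the same holds in the randomly chosen task. In that task, the average is also within $o(1)$ of $J(\hat\pi)$ with probability tending to one.

Since $11/16<0.7$, we obtain $\Pr[J(\hat\pi)\le0.7]\to1$. Averaging over the tasks completes the proof. ∎

## Appendix D. Detailed Proof of Theorem 2

**Step 1 (Counters are flat to every order).** Fix $D$. Generalize the counter of Appendix A by giving its output the mean $\cos(\alpha z+\phi)$. As $\alpha\to0$ and $n\alpha\to j$, its symbol tends to $\frac14\cos(j\lambda+\phi)$, locally uniformly in $\mathbb C$.

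Let $\mathcal K$ be the convex hull of the degree-$D$ Taylor polynomials of all counter symbols. Replacing $\phi$ by $\phi+\pi$ shows that $\mathcal K$ is symmetric.

Let $\omega$ be a smooth real function supported in $[-1,1]$ and equal to one near zero. For small $r$, extend $g(\lambda)=\omega(\lambda/r)\,\lambda/(1-\lambda)$ with period $2\pi$. The $L^2$ norms of $g$ and $g'$ over one period are $O(\sqrt r)$. By Parseval and Cauchy–Schwarz, we can therefore choose $r$ so that its Fourier coefficients satisfy $\sum_j|g_j|\le1/8$.

The series $g=\sum_j|g_j|\cos(j\lambda+\phi_j)$ converges together with all its derivatives. The degree-$D$ Taylor polynomial of $\lambda/(1-\lambda)$ thus lies in $\frac12\overline{\mathcal K}$. This set is contained in $\mathcal K$, because $\mathcal K$ is symmetric, convex and finite-dimensional. Hence there is a $D$-flat mixture of counters.

**Step 2 (Coverage of the class).** Apply the construction of Appendix C to this mixture. Every policy in $\Pi$ other than the optimal one produces fair bits, so its state distribution equals that of $\mu$.

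The optimal policy produces only $+1$ bits. Fix the plan. Before the audit, the occupancy ratio relative to $\mu$ is at most $2$ for the register and at most $3$ for the counter or its output. After the audit the machine is safe, an event of probability at least $1/2$ under $\mu$.

The action contributes another factor of $2$. So (1) holds on $\Pi$ with $C=12$, and Proposition 1 gives the lower bound. ∎

## Appendix E. Detailed Proof of Theorem 3

The argument combines Taylor expansion of importance weights (Tang, Valko and Munos, 2020) with interpolation in the style of Barvinok (2016). Its coefficient bound is modelled on those for regular branching programs (Braverman et al., 2014; Lee, Pyne and Vadhan, 2022).

Discard the unreachable states, and let $m(s)=\min_a\mu(a|s)$. Changing a policy only at turn $t$ in (1) shows that

$$d_t^\pi(s)\le C\,m(s)\,d_t^\mu(s),\qquad m(s)\ge1/C.\tag{9}$$

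**Lemma 3 (Occupancy of smoothed policies).** *Let $0<\eta<1$. If $\pi(a|s)\ge\eta\mu(a|s)$ everywhere, then $d_t^\pi(s)\ge\eta^{2C}d_t^\mu(s)$ for all $t,s$.*

*Proof.* Fix a target state $s^*$ at turn $t^*$. Let $V_t$ and $Q_t$ be the state and state-action probabilities of reaching it under $\pi$. Draw $U$ uniformly from $[0,1]$. Turn by turn, we construct a Markov policy depending on $U$ whose state distribution, averaged over $U$, is $d_t^\mu$.

Suppose this has been done before turn $t$. By (9), the conditional density of $U$ given $s_t=s$ is at most $Cm(s)$. Let $Y$ be the value of its conditional distribution function at $U$, so that $Y$ is uniform. Order the actions by decreasing $Q_t(s,\cdot)$, and assign them consecutive intervals of $Y$ of lengths $\mu(a|s)$. The next averaged state distribution is $d^\mu_{t+1}$.

Let $\beta=2C\log(1/\eta)$ and $\beta'=\beta/(Cm(s))$, and tilt the conditional law by $e^{\beta U}$. The tilted density of $Y$ is $e^{\beta'Y}$ times a nondecreasing function. So the tilted probability of $Y\le q$ is at most

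$$\frac{e^{\beta'q}-1}{e^{\beta'}-1}\le q\,e^{-\beta'(1-q)/2}.$$

If $q$ is the $\mu$-mass of a proper initial segment of the actions, then $1-q\ge m(s)$. The bound is then at most $\eta q$, which is at most the $\pi$-mass of that segment.

Summation by parts shows that the tilted mean of $Q_t$ is at most $V_t(s)$. Hence $\mathbb E[e^{\beta U}V_t(s_t)]$ is nonincreasing in $t$. Comparing turns $t^*$ and $1$ gives $d^\mu_{t^*}(s^*)\le e^\beta d^\pi_{t^*}(s^*)$. ∎

*Proof of Theorem 3.* Put

$$\eta=\frac\varepsilon{2C},\qquad\lambda_0=1-\eta,\qquad L=2C(2/\eta)^{2C},\qquad d=\lceil e^{5L}\rceil .$$

For $\pi\in\Pi$, let $\pi_\lambda=(1-\lambda)\mu+\lambda\pi$. The function $F(\lambda)=J(\pi_\lambda)$ is a polynomial.

**Step 1 (Total influence).** Let $\nu=\pi_\lambda$ with $0\le\lambda\le\lambda_0$. Let $Q_t$ be its action values for reaching $s^*$ at turn $t^*$. Let $\nu^+$ and $\nu^-$ mix $\nu$ equally with the policies that maximize and minimize $Q_t$, respectively.

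Both $\nu^+$ and $\nu^-$ are at least $(\eta/2)\mu$. The performance difference identity (Kakade and Langford, 2002) and Lemma 3 give

$$\sum_{t<t^*}\mathbb E_\mu\big[\max_aQ_t-\min_aQ_t\big]\le2(2/\eta)^{2C}\big(d^{\nu^+}_{t^*}(s^*)-d^{\nu^-}_{t^*}(s^*)\big)\le L\,d^\mu_{t^*}(s^*).\tag{10}$$

**Step 2 (A bound near the real segment).** The same identity, extended polynomially to complex $z$, reads

$$d^{\pi_{\lambda+z}}_{t^*}(s^*)=d^\nu_{t^*}(s^*)+z\sum_{t<t^*}\sum_{s,a}d_t^{\pi_{\lambda+z}}(s)\,(\pi-\mu)(a|s)\,Q_t(s,a).$$

By (10) and induction on $k$, the coefficient of $z^k$ in $d_t^{\pi_{\lambda+z}}(s)$ has modulus at most $CL^kd_t^\mu(s)$. Therefore $|F|\le4C$ within distance $1/(2L)$ of $[0,\lambda_0]$.

**Step 3 (Truncation).** Define

$$\varphi(u)=-\frac1{4L}\log(1-\alpha u),\qquad\alpha=1-e^{-4L\lambda_0-1}.$$

This maps the closed unit disc into that neighborhood. Also $\varphi(u_0)=\lambda_0$ for some $u_0\in(0,1)$ with $1-u_0\ge e^{-4L}/2$.

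The Taylor coefficients of $F\circ\varphi$ have modulus at most $4C$. Truncating the series at degree $d$ therefore changes its value at $u_0$ by at most $4Cu_0^{d+1}/(1-u_0)\le\varepsilon/8$.

**Step 4 (Estimation).** For an episode from $\mu$, let $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. Define

$$R\prod_{t=1}^T\big(1+\varphi(u)(\rho_t-1)\big)=\sum_kM_ku^k,\qquad X=\sum_{k\le d}M_ku_0^k .$$

The first expression has mean $F(\varphi(u))$, so $|\mathbb EX-F(\lambda_0)|\le\varepsilon/8$.

Given the past and $s_t$, the variable $\rho_t-1$ has mean zero and variance at most $C$. On the circle $|u|=(CT)^{-1/2}$ we have $|\varphi(u)|\le|u|$. The first expression thus has second moment at most $(1+1/T)^T\le e$ on that circle.

Parseval's identity gives $\sum_k\mathbb E|M_k|^2(CT)^{-k}\le e$. Cauchy–Schwarz then gives $\mathbb EX^2\le2e(CT)^d$.

Median-of-means estimation and a union bound now estimate every $J(\pi_{\lambda_0})$, for $\pi\in\Pi$, to within $\varepsilon/4$. They use the stated number of episodes and succeed with probability at least $2/3$. Return the policy $\pi_{\lambda_0}$ with the largest estimate.

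**Step 5 (Cost of smoothing).** The gaps $V_t^*(s)-Q_t^*(s,a)$ are nonnegative and vanish on the actions of $\pi^*$. The performance difference identity and (1) give

$$J^*-J(\pi^*_{\lambda_0})\le\eta C\,\big(J^*-J(\mu)\big)\le\varepsilon/2 .$$

Selection by estimated value loses at most another $\varepsilon/2$. ∎
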